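\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{A short convergence proof for the projection algorithm with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Rieger's theorem that the
projection algorithm with memory converges for all admissible input.
It rests on the observation that the squared error and the squared
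Frobenius norm of the memory matrix add up to a Lyapunov function.
\end{abstract}

\section{Introduction}

Projection methods find a common point of finitely many closed convex sets
by projecting to one set at a time, see \cite{Bregman} for the cyclic
method and \cite{BB} for a survey.
In finite dimensions, they converge as soon as the order of the projections
is recurrent, which means that every set is used infinitely often.
This principle is known for large classes of operators, see Theorem 1 in
\cite{EKN} and Theorem 4.1 in \cite{Dao}.

\medskip

The projection algorithm with memory (PAM) of Rieger \cite{Rieger} selects
the next set from a matrix of past step lengths, so its recurrence is not
obvious.
Its convergence is the main result of that paper, Theorem 9, and we know of
no other proof than the one given there.
That proof first establishes the above principle by means of nested
subsequences and two interlaced sequences of times.
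To obtain recurrence, it then fixes a row of the matrix and a tolerance,
passes to the return times of this row, and counts by induction the entries
above a threshold.
The result is a contraction estimate over blocks of returns, which is
finally iterated.

\medskip

We replace this analysis of the matrix by a single one-step inequality.
A projection step of length $s$ lowers the squared error by at least $s^2$,
which is just enough to pay for writing $s$ into the matrix.
The sum of the squared error and all squared matrix entries therefore drops
by a fixed fraction of the square of the selected entry.
Hence the selected entries tend to zero, and no positive entry can be passed
over forever.
This inequality is the new ingredient of the present note.
In addition, we prove the general principle by a direct trapping argument,
so that no result from the literature on projection methods is assumed.

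\medskip

The remaining ingredients have precedents.
Lemma \ref{lem:proj} is classical, see \cite{Bregman}.
The route via recurrence and the use of irreducibility at the end of
Proposition \ref{prop:energy} follow \cite{Rieger}.
Proposition \ref{prop:trap} is known, and its proof streamlines the cluster
point arguments in \cite{Dao} and \cite{Rieger} with an invariant ball, much
like the radius of attraction in \cite{Dao}.
Lyapunov functions with a term for stored data are familiar from
optimization, see e.g.\ \cite{SAGA}, and Appendix A.7 of \cite{KR} trades
a counting argument for a potential in the analysis of a different adaptive
method.

\section{The algorithm}

Throughout, $C_1,\ldots,C_N\subset\R^d$ are closed convex sets whose
intersection $C$ is nonempty, and $I:=\{1,\ldots,N\}$.
As PAM changes the index in every step, it is defined for $N\ge 2$.
We write $\N=\{0,1,\ldots\}$, and $\proj(x,A)$ is the point of a nonempty
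closed convex set $A$ nearest to $x$ in the Euclidean norm.

\begin{algorithm}
\caption{Projection algorithm with memory (PAM), see \cite{Rieger}}
\label{alg:PAM}
\KwIn{$x_0\in\R^d$, $D^0\in\R^{N\times N}_{\ge 0}$,
$\phi:I\times\R^{N\times N}_{\ge 0}\to\R_{\ge 0}$}
$j_0\gets 1$\;
\For{$k\gets 0$ \KwTo $\infty$}{
  choose $j_{k+1}\in\argmax_{n\in I\setminus\{j_k\}}D^k_{j_k,n}$\;
  $x_{k+1}\gets\proj(x_k,C_{j_{k+1}})$\;
  $D^{k+1}\gets D^k$\;
  $D^{k+1}_{j_k,j_{k+1}}\gets\max\{\|x_{k+1}-x_k\|,\phi(j_k,D^k)\}$\;}
\end{algorithm}

In \cite{Rieger}, the initial point lies in $C_1$, and ties in line 3 are
broken uniformly at random.
We allow any initial point and any way of breaking ties, so our statements
hold for every realization of the original method.

\section{Admissible input}

The assumptions on the matrix $D^0$ and the policy $\phi$ are those of
\cite{Rieger}.

\begin{definition}[admissible matrix]\label{def:matrix}
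We call $D\in\R^{N\times N}_{\ge 0}$ admissible if its diagonal is zero and
the directed graph on $I$ with edge set $\{(m,n):D_{m,n}>0\}$ contains a
path from every index to every other index.
\end{definition}

\begin{definition}[admissible policy]\label{def:policy}
We call $\phi:I\times\R^{N\times N}_{\ge 0}\to\R_{\ge 0}$ admissible if,
for some $\beta\in(0,1)$ and all arguments $(m,D)$, we have
\begin{itemize}
\item[i)] $\phi(m,D)>0$ whenever $\max_nD_{m,n}>0$, and
\item[ii)] $\phi(m,D)\le\beta\max_nD_{m,n}$.
\end{itemize}
\end{definition}

\section{Convergence analysis}

Section \ref{sec:principle} deals with arbitrary recurrent orders, and
Section \ref{sec:PAM} shows that PAM generates such an order.
In both, we abbreviate the step lengths by
\[s_k:=\|x_{k+1}-x_k\|.\]

\subsection{Convergence under recurrence}\label{sec:principle}

We need only one property of projections.

\begin{lemma}[projection inequality]\label{lem:proj}
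If $A\subset\R^d$ is closed and convex, $z\in A$, $x\in\R^d$ and
$p=\proj(x,A)$, then
\begin{equation}\label{eq:proj}
\|p-z\|^2\le\|x-z\|^2-\|p-x\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $A$ is convex, the function $t\mapsto\|p+t(z-p)-x\|^2$ attains its
minimum over $[0,1]$ at $t=0$.
Its derivative at this point is therefore nonnegative, and it equals
$2\langle p-x,z-p\rangle=\|x-z\|^2-\|p-x\|^2-\|p-z\|^2$.
\end{proof}

Once the steps are short, an iterate near a cluster point can only reach
sets which contain that point, and projections to such sets cannot move it
further away.

\begin{proposition}[recurrent projections converge]\label{prop:trap}
Let $x_{k+1}=\proj(x_k,C_{j_{k+1}})$ for all $k\in\N$, where every index in
$I$ occurs infinitely often in $(j_k)_{k\in\N}$.
Then $(x_k)_{k\in\N}$ converges to a point in $C$.
\end{proposition}

\begin{proof}
For $z\in C$, summing \eqref{eq:proj} gives
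$\|x_k-z\|^2+\sum_{i<k}s_i^2\le\|x_0-z\|^2$.
Hence $s_k\to 0$, and the bounded sequence $(x_k)_{k\in\N}$ has a cluster
point $x^*$.
As there are finitely many sets and they are closed, there is $\eps>0$
such that every $C_j$ with $\dist(x^*,C_j)<2\eps$ contains $x^*$.
Choose $K$ such that $\|x_K-x^*\|<\eps$ and $s_k<\eps$ for all $k\ge K$.

If $k\ge K$ and $\|x_k-x^*\|<\eps$, then the point $x_{k+1}\in C_{j_{k+1}}$
has distance less than $2\eps$ from $x^*$.
The choice of $\eps$ and then \eqref{eq:proj} yield
\begin{equation}\label{eq:trap}
x^*\in C_{j_{k+1}}\quad\text{and}\quad
\|x_{k+1}-x^*\|\le\|x_k-x^*\|<\eps.
\end{equation}
By induction, statement \eqref{eq:trap} holds for all $k\ge K$.
Its first part gives $x^*\in C$, since every index recurs.
Its second part gives $x_k\to x^*$, since $x^*$ is a cluster point.
\end{proof}

\subsection{A Lyapunov function for PAM}\label{sec:PAM}

Consider any run of Algorithm \ref{alg:PAM}, fix $z\in C$, and define the
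selected entry and the energy at time $k$ by
\[a_k:=D^k_{j_k,j_{k+1}},\qquad
E_k:=\|x_k-z\|^2+\sum_{m,n\in I}(D^k_{m,n})^2.\]

\begin{proposition}[energy decay and recurrence]\label{prop:energy}
If $D^0$ and $\phi$ are admissible, then
\begin{equation}\label{eq:energy}
E_{k+1}\le E_k-(1-\beta^2)a_k^2\quad\forall\,k\in\N,
\end{equation}
and every index in $I$ occurs infinitely often in $(j_k)_{k\in\N}$.
\end{proposition}

\begin{proof}
The diagonal is never overwritten and remains zero, so line 3 gives
$a_k=\max_nD^k_{j_k,n}$.
The only change to the matrix in step $k$ is that $a_k$ is replaced by
$b_k:=\max\{s_k,\phi(j_k,D^k)\}$.
By Definition \ref{def:policy}(ii), we have $b_k^2\le s_k^2+\beta^2a_k^2$,
and together with \eqref{eq:proj}, this shows that
\[E_{k+1}-E_k\le-s_k^2+b_k^2-a_k^2\le-(1-\beta^2)a_k^2.\]
This is \eqref{eq:energy}.
As the energy is nonnegative, we get $\sum_ka_k^2<\infty$, so $a_k\to 0$.

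Let $J\neq\emptyset$ be the set of indices which occur infinitely often,
and suppose that $J\neq I$.
By Definition \ref{def:matrix}, some edge leaves $J$, i.e.\ $D^0_{m,n}>0$
for some $m\in J$ and $n\notin J$.
By Definition \ref{def:policy}(i), a positive entry can only be replaced by
a positive number.
Since $n\notin J$, the entry $(m,n)$ is replaced only finitely often, so
$D^k_{m,n}$ equals a constant $c>0$ for all large $k$.
Thus $a_k\ge c$ for the infinitely many large $k$ with $j_k=m$, which
contradicts $a_k\to 0$.
\end{proof}

We arrive at Theorem 9 of \cite{Rieger}.

\begin{theorem}[convergence of PAM]\label{thm:main}
Let $C_1,\ldots,C_N\subset\R^d$ be closed and convex with a common point,
and let $D^0$ and $\phi$ be admissible.
For every initial point and every way of breaking ties, the iterates $x_k$
of Algorithm \ref{alg:PAM} converge to a point $x^*\in\cap_{j=1}^NC_j$.
\end{theorem}

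\begin{proof}
Every index recurs by Proposition \ref{prop:energy}, so Proposition
\ref{prop:trap} applies.
\end{proof}

\section{A quantitative example}

The following by-product of inequality \eqref{eq:energy} is not needed for
Theorem \ref{thm:main}.

\begin{example}[time to visit all sets]
Let $\phi$ be admissible, and let $D^0$ have zero diagonal and all other
entries equal to $\delta>0$.
If an index $n$ is missing from $j_0,\ldots,j_K$, then
$a_k\ge D^k_{j_k,n}=\delta$ for $k=0,\ldots,K$.
Summing \eqref{eq:energy} with $z=\proj(x_0,C)$ gives
$(K+1)(1-\beta^2)\delta^2\le\dist(x_0,C)^2+N(N-1)\delta^2$.
Hence every index has occurred after at most
\[\frac{1}{1-\beta^2}\Big(N(N-1)+\frac{\dist(x_0,C)^2}{\delta^2}\Big)\]
steps.
The growth of this bound for small $\delta$ is consistent with the
incomplete exploration observed numerically in Example 11 of \cite{Rieger}.
\end{example}

\section{Conclusion}

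The analysis of PAM becomes simple when the iterate and the memory are
treated as one state $(x_k,D^k)$.
Individual entries of the memory may grow, but the distance from this state
to any point of $C\times\{0\}$ never does, and the size of its decrease
forces recurrence.
Like the original proof, the argument uses compactness and does not provide
a rate for $\|x_k-x^*\|$.

\end{document}
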